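# An elementary convergence proof for multiscale support vector regression in Sobolev spaces on bounded Lipschitz domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Lu and Zhong proved linear $L^2$ convergence of multiscale support vector regression (SVR) for targets in $H^\tau(\Omega)$, where $\tau>d/2$ and $\Omega$ is a bounded Lipschitz domain. Their theorem assumes a bound on the norm of the target, suitably chosen parameters and a sufficiently small refinement ratio. We give a short proof which, apart from the extension operator occurring in the statement, uses only basic Fourier analysis, Taylor series and the Cauchy–Schwarz inequality. In particular, no sampling inequality is imported. The residual is compared with its value at the nearest sampling point, and the error of this comparison is absorbed into the left-hand side. The method also gives their estimates for rough targets on separated sampling sets and for data with sufficiently small noise.

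**Keywords:** multiscale approximation; support vector regression; radial basis functions; sampling inequalities

**AMS Subject Classifications:** 41A25; 65D15; 46E35

## 1. Introduction

Compactly supported radial basis functions give sparse systems when their support is small and accurate approximations when it is large [1]. Multiscale schemes [2] seek both advantages by fitting successive residuals with narrower kernels on denser point sets. Their convergence was proved on the sphere by Le Gia, Sloan and Wendland [3] and on bounded domains by Wendland [4]. Xu, Lu and Zhong [5] treated the version with Vapnik's loss function, building on the single-level analysis of Rieger and Zwicknagl [6]. Their main result, [5, Theorem 3.3], is the subject of this paper.

The proof in [5] consists of a recursion between levels, modelled on [4], and a quoted sampling inequality. The difficulty lies in the latter. Its standard proof [7–9] uses the cone condition to cover the domain by small star-shaped pieces. On each piece one constructs a stable polynomial reproduction from Markov's inequality and norming sets, and applies a Bramble–Hilbert lemma of possibly fractional order. The local estimates are then summed. Avesani, Iske, Multerer and Wenzel [10, Lemma 4.5] recently streamlined the recursion for interpolation, and Kempf [11, Theorem 2.2] sharpened its constant. Both still quote the sampling inequality.

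We show that none of this local theory is needed. If each point is moved by at most $h$, a function $u\in H^\tau(\mathbb R^d)$ changes in $L^2$ by at most
$$\theta\|u\|_{L^2(\mathbb R^d)}+L_\theta h^\tau\|u\|_{H^\tau(\mathbb R^d)},$$
where $\theta>0$ is at our disposal. When $u$ is the extension of a residual, its $L^2$ norm on $\mathbb R^d$ is controlled by its $L^2$ norm on $\Omega$, so the first term can be absorbed. Piecewise constant comparison therefore yields the full order $h^\tau$. The argument is the same for integer and fractional $\tau$, and it needs no smallness threshold for $h$. Of the extension operator it uses only the two bounds that the recursion in [5] already uses.

The ingredients have precedents. Oscillation estimates and absorption are familiar in irregular sampling [12,13]. The closest argument known to us is that of Jaming and Malinnikova [14, proof of Theorem 3.2], who absorb a small multiple of the $L^p$ norm on $\mathbb R^d$ after a wavelet expansion. Our Taylor series estimate is the device of Duffin and Schaeffer [15], applied to the frequency cubes familiar from modulation spaces. We retain the recursion of [4,5], handle the Fourier weight as in [10], and use minimality as in [5,6]. Our contribution is the short route from these ideas to the estimate on a bounded domain, with the extension operator making the absorption possible. We prove only the $L^2$ sampling estimate that the theorem requires, and not the whole family in [7–9].

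Section 2 fixes the notation and recalls the algorithm. Section 3 proves the main theorem. Sections 4 and 5, which are not needed for that proof, treat rough functions and noisy data.

## 2. Preliminaries and algorithm

### 2.1. Sobolev spaces and scaled kernels

With the unitary Fourier transform, the norm of $H^\sigma(\mathbb R^d)$ is given by
$$\|u\|_\sigma^2=\int_{\mathbb R^d}(1+|\omega|^2)^\sigma|\widehat u(\omega)|^2\,d\omega .$$
Thus $\|\cdot\|_0$ is the norm of $L^2(\mathbb R^d)$. For $\sigma>d/2$, the Cauchy–Schwarz inequality shows that $\widehat u$ is integrable, and we take $u$ to be continuous. The space $H^\sigma(\Omega)$ consists of the restrictions to $\Omega$, with the quotient norm.

The theorem of [5] is formulated in terms of Stein's extension operator $E$ for a bounded Lipschitz domain $\Omega$; see [16, Chapter VI] and [4, Proposition 1]. This is a single linear operator satisfying
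$$(Ef)|_\Omega=f,\qquad \|Ef\|_\sigma\le C_\sigma\|f\|_{H^\sigma(\Omega)}\qquad(\sigma\ge0).\tag{1}$$
For $u$ defined on $\mathbb R^d$ we write $Eu$ for $E(u|_\Omega)$, so that $\|Eu\|_\sigma\le C_\sigma\|u\|_\sigma$.

Let $\tau>d/2$, and let $\Phi$ be a real, continuous, integrable kernel with
$$c_1(1+|\omega|^2)^{-\tau}\le\widehat\Phi(\omega)\le c_2(1+|\omega|^2)^{-\tau},\qquad 0<c_1\le c_2.\tag{2}$$
For $0<\eta_k\le1$, the scaled kernel $\Phi_k=\eta_k^{-d}\Phi(\cdot/\eta_k)$ has the native space norm
$$\|u\|_{\Phi_k}^2=\int_{\mathbb R^d}\frac{|\widehat u(\omega)|^2}{\widehat\Phi(\eta_k\omega)}\,d\omega .$$
The weight $1+\eta_k^2|\omega|^2$ lies between $\max\{1,\eta_k^2(1+|\omega|^2)\}$ and twice this maximum, and it is at most $1+|\omega|^2$. Hence (2) gives
$$\|u\|_{\Phi_k}\asymp\|u\|_0+\eta_k^\tau\|u\|_\tau,\qquad \|u\|_{\Phi_k}\le c_1^{-1/2}\|u\|_\tau,\tag{3}$$
where the constants in the equivalence depend only on $\tau,c_1,c_2$.

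### 2.2. The multiscale SVR algorithm

Let $X_k\subset\Omega$ be a set of $N_k$ points with fill distance $h_k=\sup_{y\in\Omega}\min_{x\in X_k}|y-x|$. Let $g_k$ be the observations of the target $f^*$ on $X_k$. They are *noise free* if $g_k=f^*|_{X_k}$. Vapnik's loss is $|t|_\epsilon=\max\{|t|-\epsilon,0\}$.

**Algorithm 1** [5]. Choose $\epsilon_k\ge0$ and $\gamma_k>0$, and put $f_0=0$. For $k=1,2,\dots$, compute
$$s_k=\operatorname*{arg\,min}_{s\in H^\tau(\mathbb R^d)}\Big(\frac1{N_k}\sum_{x\in X_k}|g_k(x)-f_{k-1}(x)-s(x)|_{\epsilon_k}+\gamma_k\|s\|_{\Phi_k}^2\Big),\qquad f_k=f_{k-1}+s_k .$$

The functional is continuous, coercive and strictly convex, so $s_k$ is well defined. We write $e_k=f^*-f_k|_\Omega$ for the error.

Suppose that $v\in H^\tau(\mathbb R^d)$ has *zero loss*, meaning that $|g_k-f_{k-1}-v|\le\epsilon_k$ on $X_k$. The minimum is then at most $\gamma_k\|v\|_{\Phi_k}^2$, and so is each of its two terms. Therefore
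$$\|s_k\|_{\Phi_k}\le\|v\|_{\Phi_k},\qquad \sum_{x\in X_k}|g_k(x)-f_k(x)|_{\epsilon_k}\le N_k\gamma_k\|v\|_{\Phi_k}^2 .\tag{4}$$

## 3. Convergence for smooth functions

We first estimate the effect of a small displacement of the argument. The displacement need not be continuous or injective.

**Lemma 3.1.** *Let $\sigma>d/2$ and $\theta>0$. There is $L=L(d,\sigma,\theta)$ with the following property. If $h>0$, $D\subset\mathbb R^d$ is measurable, and $P:D\to\mathbb R^d$ is measurable with $|P(y)-y|\le h$ for all $y\in D$, then*
$$\|u\circ P-u\|_{L^2(D)}\le\theta\|u\|_0+Lh^\sigma\|u\|_\sigma\qquad\text{for all }u\in H^\sigma(\mathbb R^d).$$

*Proof.* Put $a=\log(1+\theta)/(dh)$ and $Q=[-a,a)^d$. If $v\in L^2(\mathbb R^d)$ and $\widehat v$ vanishes outside $Q$, then $v$ is entire, and Plancherel's theorem gives $\|\partial^\alpha v\|_0\le a^{|\alpha|}\|v\|_0$. Expanding $v(P(y))$ in its Taylor series about $y$, we obtain
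$$\|v\circ P-v\|_{L^2(D)}\le\sum_{\alpha\ne0}\frac{h^{|\alpha|}}{\alpha!}\|\partial^\alpha v\|_0\le(e^{dah}-1)\|v\|_0=\theta\|v\|_0 .\tag{5}$$

Write $u=\sum_{m\in\mathbb Z^d}u_m$, where $\widehat{u_m}$ is the part of $\widehat u$ on the cube $2am+Q$. The series converges at every point because $\widehat u$ is integrable. Estimate (5) applies to $u_0$. It also applies to $e^{-2ia\,m\cdot y}u_m(y)$, which has the same modulus as $u_m$, and so $\|u_m\circ P\|_{L^2(D)}\le(1+\theta)\|u_m\|_0$. Consequently,
$$\|u\circ P-u\|_{L^2(D)}\le\theta\|u\|_0+(2+\theta)\sum_{m\ne0}\|u_m\|_0 .$$
On $2am+Q$ we have $|\omega|\ge a|m|$. Since $\sum_m\|u_m\|_\sigma^2=\|u\|_\sigma^2$, the Cauchy–Schwarz inequality gives
$$\sum_{m\ne0}\|u_m\|_0\le\sum_{m\ne0}(a|m|)^{-\sigma}\|u_m\|_\sigma\le a^{-\sigma}\Big(\sum_{m\ne0}|m|^{-2\sigma}\Big)^{1/2}\|u\|_\sigma .$$
The last series converges because $2\sigma>d$, and $a^{-\sigma}$ is a constant multiple of $h^\sigma$. ∎

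We work under the following hypotheses. They are those of [5], except that $h_1$ is not additionally required to be sufficiently small, and of quasi-uniformity only the bound on $N_k$ is kept.

**Assumption A.**

- **A1.** *$\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain.*
- **A2.** *There are $\mu\in(0,1)$ and $c>0$ such that $h_{k+1}=\mu h_k$ and $N_k\le ch_k^{-d}$ for all $k$.*
- **A3.** *$\Phi$ satisfies (2) with $\tau>d/2$, and $\eta_k=\nu h_k$, where $T/\mu\le\nu\le1/h_1$ for some $T>0$.*

In particular, $\eta_k\le1$ and $h_k\le1/\nu\le\mu/T\le1/T$. From now on, constants, including those implied by $\lesssim$, may depend on $d,\Omega,E,\tau,c,c_1,c_2,T$. Unless a dependence is displayed, they are independent of $\mu$, $\nu$, the level, the sampling sets and the functions involved.

**Lemma 3.2.** *Let A1 hold, and let $X\subset\Omega$ be a finite nonempty set with fill distance $h$. For all $f\in H^\tau(\Omega)$ and $\epsilon\ge0$,*
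$$\|Ef\|_0\lesssim h^\tau\|Ef\|_\tau+h^{d/2}\sum_{x\in X}|f(x)|_\epsilon+\epsilon .$$

*Proof.* Let $P$ send each point of $\Omega$ to a nearest point of $X$, with ties broken by a fixed ordering. By (1) and Lemma 3.1, applied to $u=Ef$ with $\theta=1/(2C_0)$,
$$\|Ef\|_0\le C_0\|f\|_{L^2(\Omega)}\le C_0\|f\circ P\|_{L^2(\Omega)}+\tfrac12\|Ef\|_0+C_0Lh^\tau\|Ef\|_\tau .$$
Subtract $\frac12\|Ef\|_0$ from both sides. Each set $P^{-1}(x)$ has measure at most $(2h)^d$, and $|f(x)|\le|f(x)|_\epsilon+\epsilon$. Thus
$$\|f\circ P\|_{L^2(\Omega)}\le(2h)^{d/2}\sum_{x\in X}|f(x)|_\epsilon+|\Omega|^{1/2}\epsilon ,$$
and the claim follows. ∎

We can now prove the main theorem.

**Theorem 3.3** ([5, Theorem 3.3]). *Let Assumption A hold and let the data be noise free. Suppose that $f^*\in H^\tau(\Omega)$ satisfies $\|f^*\|_{H^\tau(\Omega)}<c_1^{1/2}/C_\tau$, and choose*
$$\epsilon_k=0,\qquad0<\gamma_k\le\nu^{-\tau}h_k^d .$$
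*There are constants $C_1,C>0$ such that, if $p:=C_1\mu^\tau<1$, then for all $k,n\ge1$,*
$$\|Ee_k\|_{\Phi_{k+1}}\le p\,\|Ee_{k-1}\|_{\Phi_k}<1,\qquad \|f^*-f_n\|_{L^2(\Omega)}\le Cp^n\|f^*\|_{H^\tau(\Omega)} .$$
*Each of these inequalities is strict unless its right-hand side is zero.*

The inequalities are printed as strict in [5]. The exception for a zero right-hand side is necessarily understood there as well.

*Proof.* Put $A_k=\|Ee_k\|_{\Phi_{k+1}}$. The function $v=Ee_{k-1}$ has zero loss, and $Ee_k=E(v-s_k)$. Hence (1), (3) and (4) give
$$\eta_k^\tau\|Ee_k\|_\tau\lesssim\|v-s_k\|_{\Phi_k}\le2A_{k-1},\qquad \sum_{x\in X_k}|e_k(x)|\le c\nu^{-\tau}A_{k-1}^2 .\tag{6}$$
Using (3), then Lemma 3.2 with $\epsilon=0$, and then (6), we find
$$\begin{aligned}
A_k&\lesssim\|Ee_k\|_0+\eta_{k+1}^\tau\|Ee_k\|_\tau\\
&\lesssim(h_k^\tau+\eta_{k+1}^\tau)\|Ee_k\|_\tau+h_k^{d/2}\sum_{x\in X_k}|e_k(x)|\\
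&\lesssim(\nu^{-\tau}+\mu^\tau)A_{k-1}+\nu^{-\tau}h_k^{d/2}A_{k-1}^2 .
\end{aligned}$$
Since $1/\nu\le\mu/T$, there is a constant $K>0$ such that
$$A_k\le K\mu^\tau\big(1+h_k^{d/2}A_{k-1}\big)A_{k-1}.\tag{7}$$

Set $C_1=K(1+T^{-d/2})$, and recall that $h_k\le1/T$. If $A_{k-1}<1$, then (7) gives $A_k\le pA_{k-1}<1$, with strict inequality unless $A_{k-1}=0$. The induction starts because (1) and (3) give
$$A_0\le c_1^{-1/2}C_\tau\|f^*\|_{H^\tau(\Omega)}<1.$$
Finally,
$$\|f^*-f_n\|_{L^2(\Omega)}\le\|Ee_n\|_0\lesssim A_n\le p^nA_0\lesssim p^n\|f^*\|_{H^\tau(\Omega)} .$$
Enlarging $C$ makes this bound strict for $f^*\ne0$. ∎

*Remark 3.4.* To obtain the contraction from (7), it suffices that $(Th_1)^{d/2}A_0<1$. The contraction and the error bound, though not the assertion "$<1$", therefore hold under the weaker condition $(Th_1)^{d/2}\|f^*\|_{H^\tau(\Omega)}<c_1^{1/2}/C_\tau$.

## 4. Convergence for rough functions

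Now let $f^*\in H^\beta(\Omega)$ with $d/2<\beta\le\tau$, and allow constants to depend on $\beta$. The algorithm still uses $\Phi_k$, but the error is measured in the norms
$$\|u\|_{\Psi_k}^2=\int_{\mathbb R^d}(1+\eta_k^2|\omega|^2)^\beta|\widehat u(\omega)|^2\,d\omega .$$
As in (3),
$$\|u\|_{\Psi_k}\asymp\|u\|_0+\eta_k^\beta\|u\|_\beta,\qquad\|u\|_{\Psi_k}\le\|u\|_\beta.\tag{8}$$

Since $Ee_{k-1}$ need not belong to $H^\tau(\mathbb R^d)$, we need another function with zero loss. Passing through a smoother interpolant is the established approach to rough targets [17–19], and [5] quotes a band-limited interpolant for this purpose. A frequency cut-off corrected by bump functions is enough here.

**Lemma 4.1.** *Let $0<q\le1$, and let $X\subset\mathbb R^d$ be a finite set whose distinct points are at distance at least $q$. For each $u\in H^\beta(\mathbb R^d)$ there is $v\in H^\tau(\mathbb R^d)$ with $v=u$ on $X$ and*
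$$\|u-v\|_0+q^\beta\|u-v\|_\beta+q^\tau\|v\|_\tau\lesssim q^\beta\|u\|_\beta .$$

*Proof.* Write $u=w+r$, where $\widehat w$ is the part of $\widehat u$ on $|\omega|\le1/q$. Comparing Fourier weights gives
$$\|r\|_0+q^\beta\|r\|_\beta+q^\tau\|w\|_\tau\lesssim q^\beta\|u\|_\beta .$$
The open balls $B(x,q/2)$, $x\in X$, are disjoint. Apply Lemma 3.1 to $r$ on their union, with $\sigma=\beta$, $\theta=1$ and $P$ sending each ball to its centre. This yields
$$R:=\Big(q^d\sum_{x\in X}|r(x)|^2\Big)^{1/2}\lesssim\|r\|_0+q^\beta\|r\|_\beta\lesssim q^\beta\|u\|_\beta .$$

Fix a real $\varphi\in C_c^\infty(B(0,1/2))$ with $\varphi(0)=1$, and put $b=\sum_{x\in X}r(x)\varphi((\cdot-x)/q)$. Then $b=r$ on $X$. The summands have disjoint supports, so $q^{|\alpha|}\|\partial^\alpha b\|_0=R\|\partial^\alpha\varphi\|_0$ for every $\alpha$. Hence, for $0\le\sigma\le\tau$,
$$q^{2\sigma}\|b\|_\sigma^2\le\int_{\mathbb R^d}(1+q^2|\omega|^2)^{\lceil\tau\rceil}|\widehat b(\omega)|^2\,d\omega\lesssim R^2 .$$
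The function $v=w+b$, for which $u-v=r-b$, has the required properties. ∎

**Theorem 4.2** (cf. [5, Theorem 4.2]). *Let Assumption A hold with $\nu\ge1$, and let the data be noise free. Suppose that distinct points of each $X_k$ are at distance at least $h_k/c_q$, where $c_q\ge1$. Let $d/2<\beta\le\tau$ and $\|f^*\|_{H^\beta(\Omega)}<1/C_\beta$, and choose $\epsilon_k=0$ and $0<\gamma_k\le\nu^{-\beta}h_k^d$.*

*There are constants $K',C>0$, which may also depend on $c_q$, with the following property. If*
$$C_2:=K'\big(1+h_1^{d/2}\nu^{2(\tau-\beta)}\big)\qquad\text{and}\qquad p:=C_2\mu^\beta<1,$$
*then for all $k,n\ge1$,*
$$\|Ee_k\|_{\Psi_{k+1}}\le p\,\|Ee_{k-1}\|_{\Psi_k}<1,\qquad\|f^*-f_n\|_{L^2(\Omega)}\le Cp^n\|f^*\|_{H^\beta(\Omega)} .$$
*Each of these inequalities is strict unless its right-hand side is zero.*

*Proof.* Put $B_k=\|Ee_k\|_{\Psi_{k+1}}$. Fix $k$, and write $h=h_k$, $B=B_{k-1}$ and $u=Ee_{k-1}$. Lemma 4.1 with $q=h/c_q$, together with (8), provides a function $v$ with zero loss such that
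$$\|u-v\|_0+h^\beta\|u-v\|_\beta+h^\tau\|v\|_\tau\lesssim\nu^{-\beta}B.\tag{9}$$
Since $\|u\|_0\le B$ and $\nu\ge1$, it follows from (3) that $\|v\|_{\Phi_k}\lesssim\nu^{\tau-\beta}B$. The function $z=E(v-s_k)$ agrees with $e_k$ on $X_k$, so (1), (3) and (4) give
$$h^\tau\|z\|_\tau\lesssim\nu^{-\beta}B,\qquad\sum_{x\in X_k}|z(x)|\lesssim\nu^{-\beta}\nu^{2(\tau-\beta)}B^2 .$$

Set $\Lambda=1+h^{d/2}\nu^{2(\tau-\beta)}B$. The inequality $t^\beta\le1+t^\tau$ with $t=h^2(1+|\omega|^2)$, followed by Lemma 3.2, yields
$$\|z\|_0+h^\beta\|z\|_\beta\lesssim\|z\|_0+h^\tau\|z\|_\tau\lesssim\nu^{-\beta}\Lambda B .$$
Because $Ee_k=E(u-v)+z$, estimates (1) and (9) now give
$$\|Ee_k\|_0+h^\beta\|Ee_k\|_\beta\lesssim\nu^{-\beta}\Lambda B.$$
By (8) and $\eta_{k+1}=\mu\nu h$, we obtain $B_k\lesssim(\nu^{-\beta}+\mu^\beta)\Lambda B$. Hence
$$B_k\le K'\mu^\beta\big(1+h_1^{d/2}\nu^{2(\tau-\beta)}B_{k-1}\big)B_{k-1}.$$
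Finally, $B_0\le C_\beta\|f^*\|_{H^\beta(\Omega)}<1$ and $\|e_n\|_{L^2(\Omega)}\le B_n$. The induction from Theorem 3.3 completes the proof. ∎

The constant obtained in the proof of [5, Theorem 4.2] is of order $\nu^{2(\tau-\beta)}$. Here that term carries the additional factor $h_1^{d/2}$, so $C_2\le2K'$ once $h_1$ is small enough in terms of $\nu$.

## 5. Error estimates for noisy observation data

We return to $f^*\in H^\tau(\Omega)$ and suppose that
$$|g_k(x)-f^*(x)|\le\delta_k\qquad(x\in X_k).\tag{10}$$

**Theorem 5.1** (cf. [5, Theorems 5.1 and 5.2]). *Let Assumption A and (10) hold, and let $\|f^*\|_{H^\tau(\Omega)}<c_1^{1/2}/C_\tau$. Choose $\epsilon_k=\delta_k$ and $0<\gamma_k\le\nu^{-\tau}h_k^d$. There are constants $C_3,C_4,C>0$ such that, if $p:=C_3\mu^\tau$ satisfies $p+C_4\delta_k<1$ for every $k$, then for all $k,n\ge1$,*
$$\|Ee_k\|_{\Phi_{k+1}}\le p\,\|Ee_{k-1}\|_{\Phi_k}+C_4\delta_k,$$
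$$\|f^*-f_n\|_{L^2(\Omega)}\le C\Big(p^n\|f^*\|_{H^\tau(\Omega)}+\sum_{j=0}^{n-1}p^j\delta_{n-j}\Big).$$
*Each of these inequalities is strict unless its right-hand side is zero. If $\delta_k=\delta$ for all $k$, the sum equals $\delta(1-p^n)/(1-p)$.*

We impose $p+C_4\delta_k<1$ for both conclusions. In [5] this condition is stated after the first one, but the induction proving that conclusion uses it.

*Proof.* Let $A_k=\|Ee_k\|_{\Phi_{k+1}}$. By (10), the function $Ee_{k-1}$ still has zero loss, and
$$|e_k(x)|_{2\delta_k}\le|g_k(x)-f_k(x)|_{\delta_k}\qquad(x\in X_k).$$
Thus (4) gives (6) with $|e_k(x)|_{2\delta_k}$ in place of $|e_k(x)|$. We repeat the derivation of (7), now using Lemma 3.2 with $\epsilon=2\delta_k$. After enlarging $K$, we obtain
$$A_k\le K\mu^\tau\big(1+h_k^{d/2}A_{k-1}\big)A_{k-1}+K\delta_k .$$

Take $C_3=K(1+T^{-d/2})$ and $C_4=2K$. Starting from $A_0<1$, induction gives $A_k\le pA_{k-1}+C_4\delta_k<1$, where the first inequality is strict unless $A_{k-1}=\delta_k=0$. Therefore
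$$\|f^*-f_n\|_{L^2(\Omega)}\lesssim A_n\le p^nA_0+C_4\sum_{j=0}^{n-1}p^j\delta_{n-j}.$$
Since $A_0\lesssim\|f^*\|_{H^\tau(\Omega)}$, the error bound follows for a sufficiently large $C$. ∎

## References

[1] Wendland H. Scattered data approximation. Cambridge: Cambridge University Press; 2005.

[2] Floater MS, Iske A. Multistep scattered data interpolation using compactly supported radial basis functions. J. Comput. Appl. Math. 1996;73:65–78.

[3] Le Gia QT, Sloan IH, Wendland H. Multiscale analysis in Sobolev spaces on the sphere. SIAM J. Numer. Anal. 2010;48:2065–2090.

[4] Wendland H. Multiscale analysis in Sobolev spaces on bounded domains. Numer. Math. 2010;116:493–517.

[5] Xu B, Lu S, Zhong M. Multiscale support vector regression method in Sobolev spaces on bounded domains. Appl. Anal. 2015;94:548–569.

[6] Rieger C, Zwicknagl B. Deterministic error analysis of support vector regression and related regularized kernel methods. J. Mach. Learn. Res. 2009;10:2115–2132.

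[7] Narcowich FJ, Ward JD, Wendland H. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. Math. Comp. 2005;74:743–763.

[8] Wendland H, Rieger C. Approximate interpolation with applications to selecting smoothing parameters. Numer. Math. 2005;101:729–748.

[9] Arcangéli R, López de Silanes MC, Torrens JJ. An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. Numer. Math. 2007;107:181–211.

[10] Avesani S, Iske A, Multerer M, Wenzel T. Greedy multiscale kernel algorithms. arXiv:2610.21615; 2026.

[11] Kempf R. Convergence of residual-driven adaptive kernel-based multilevel approximation. arXiv:2611.34530; 2026.

[12] Pesenson I. Poincaré-type inequalities and reconstruction of Paley–Wiener functions on manifolds. J. Geom. Anal. 2004;14:101–121.

[13] Führ H, Gröchenig K. Sampling theorems on locally compact groups from oscillation estimates. arXiv:math/0509178; 2005.

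[14] Jaming P, Malinnikova E. An uncertainty principle and sampling inequalities in Besov spaces. arXiv:1503.08590; 2015.

[15] Duffin RJ, Schaeffer AC. A class of nonharmonic Fourier series. Trans. Amer. Math. Soc. 1952;72:341–366.

[16] Stein EM. Singular integrals and differentiability properties of functions. Princeton: Princeton University Press; 1970.

[17] Brownlee R, Light W. Approximation orders for interpolation by surface splines to rough functions. IMA J. Numer. Anal. 2004;24:179–192.

[18] Narcowich FJ, Ward JD, Wendland H. Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. Constr. Approx. 2006;24:175–186.

[19] Le Gia QT, Sloan IH, Wendland H. Multiscale approximation for functions in arbitrary Sobolev spaces by scaled radial basis functions on the unit sphere. Appl. Comput. Harmon. Anal. 2012;32:401–412.
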